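# Near-Optimal Evasion of Polyhedral Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who sees only a detector's verdicts wants the cheapest change that lets a flagged instance through. When the flagged region is convex, this takes few queries under $\ell_1$ cost and exponentially many under Euclidean cost. We show that Euclidean evasion is efficient for every intersection of $m$ halfspaces, and we determine its query complexity up to logarithmic factors. We also determine, up to a logarithm, the best approximation ratio for every symmetric norm, and we give an evasion guarantee for families in which neither class is convex.

## 1 INTRODUCTION

A deployed detector reveals a little about itself with every verdict. Someone whose message, transaction or image has been flagged can submit variants until one passes. The security of the detector then depends on how many submissions are needed to find a variant that is nearly as cheap as possible.

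Lowd and Meek (2005) formalized this question for linear classifiers. Nelson et al. (2010) gave efficient algorithms under weighted $\ell_1$ costs whenever one of the two classes is convex, and asked which other classifiers can be evaded. For Euclidean cost, a standard measure of adversarial perturbations, the theory met an obstacle: a convex positive class can require exponentially many queries (Nelson et al., 2012). The hard example is a ball with a hidden cap removed.

Many positive classes are instead polyhedra with a moderate number of facets. Examples are the decision regions of multiclass linear classifiers and conjunctions of linear rules. Evading one is still a nonconvex problem. Every facet may hold a local optimum, and the best facet may be almost entirely screened by the others.

We show that for $m$ halfspaces in $D$ dimensions, the number of queries needed to come within a factor $1+\epsilon$ of the minimal Euclidean cost is
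$$
\widetilde\Theta\Big(D+m^{1/(1+\epsilon)^2}\,\min\{D,\;1+\epsilon^{-2}\}\Big). \tag{1}
$$
The upper bound holds for all parameters. Its algorithm runs in time polynomial in $m$, $D$ and $\log(1/\epsilon)$, and needs no margin or general-position assumption. The lower bound holds whenever $D\ge4\ln^2m$ and $\epsilon\le\ln m$.

We then treat other costs and other classifiers. For every symmetric norm, running one $\ell_1$ search and one $\ell_2$ search gives the best ratio achievable with polynomially many queries, up to a factor $O(\log D)$. In particular, for $1\le p\le\infty$, near-optimal $\ell_p$ evasion of polyhedra is efficient exactly when $p=1$ or $p=2$. For decision trees and nearest-neighbor rules, we show how to match the cost of the cheapest evasion that is stable under small relative perturbations.

**Related Work.** For general convex bodies given by oracles, polynomially many queries determine Euclidean radii only to within about $\sqrt{D/\log D}$ (Brieden et al., 2001). The closest positive result we know is that of Bhattacharyya, Kannan and Kumar (2023). They approximate an $m$-vertex polytope to within $\epsilon$ times its diameter using $m^{O(1/\epsilon^2)}$ linear optimization queries. By polarity, this leads to Euclidean evasion with an exponent of order $1/\epsilon^2$ on $m$. The exponent in (1) is always below one.

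Xiao, Stibor and Eckert (2012) extend the evasion problem to multiclass linear classifiers. Stevens and Lowd (2013) study combinations of linear classifiers over discrete features. Kwek and Pitt (1998) learn intersections of halfspaces with membership queries, but small prediction error does not locate the nearest facet. The guarantees for the hard-label attacks of Cheng et al. (2018) and Chen, Jordan and Wainwright (2020) concern stationary points. Yang et al. (2020) attack classifiers with convex cells optimally, given a full description of the cells.

When the negative class is convex, evasion is convex optimization with a membership oracle. Its dependence on dimension is known to be nearly quadratic (Lee, Sidford and Vempala, 2018; Vempala, 2026).

## 2 PROBLEM SETUP

A fixed classifier partitions $\mathbb R^D$ into a positive class $\mathcal X^+$ and a negative class $\mathcal X^-$. A *membership query* returns the label of any chosen point. The adversary has a positive target, which we place at the origin, and one negative instance $x^-$.

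The classifier is *$m$-polyhedral* if $\mathcal X^+$ is an intersection of at most $m$ closed halfspaces. We take $m\ge2$. The adversary knows $m$ but not the halfspaces.

We write $|x|$ for the Euclidean norm, $e_d$ for the coordinate vectors, and $\gamma$ for standard Gaussian measure. Besides Gaussian concentration, we use the following bound for $u$ uniform on the unit sphere of $\mathbb R^k$ and $t\ge0$ (Ball, 1997):
$$
\Pr(u_1\ge t)\le e^{-kt^2/2}. \tag{2}
$$

### 2.1 Adversarial Cost

The cost is a norm $A$, with dual norm $A^*$. Following Lowd and Meek, the *minimal adversarial cost* is $\mathrm{MAC}=\inf_{x\in\mathcal X^-}A(x)$. An *$\epsilon$-IMAC* is a negative instance of cost at most $(1+\epsilon)\mathrm{MAC}$.

As in Nelson et al. (2010), the adversary starts with bounds $0<C^+\le\mathrm{MAC}\le C^-=A(x^-)$. We assume $C^-\ge2C^+$. Since the origin is interior to $\mathcal X^+$, an $m$-polyhedral classifier has the form
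$$
\mathcal X^+=\{x:\langle w,x\rangle\le1\ \text{ for all }w\in W\},\qquad W=\{0,w_1,\dots,w_m\},
$$
and $\mathrm{MAC}=1/\max_{w\in W}A^*(w)$. We call the elements of $W$ *normals*. Linear changes of coordinates preserve this family, so our results also cover weighted costs.

### 2.2 Search Terminology

For a finite set $W\subset\mathbb R^k$ containing $0$, let $h(y)=\max_{w\in W}\langle w,y\rangle$. Let $v(y)$ be a maximizer, called the *winner* at $y$. Ties are broken by a fixed order, with $v(0)=0$. For $a>0$, we have $h(y)\le a$ exactly when $y/a$ is positive. Thus binary search evaluates $h$.

Call $y$ *$\omega$-clear* if $|\langle w-w',y\rangle|\ge\omega|w-w'|$ for all $w,w'\in W$. In that case $h$ is linear on the ball of radius $\omega$ about $y$, so
$$
v(y)_d=\big(h(y+\omega e_d)-h(y)\big)/\omega. \tag{3}
$$
Suppose $k$, $|y|$, $\max_W|w|$, $1/\omega$ and $1/\zeta$ are all at most $H^{O(1)}$. Then $O(k\log H)$ queries give $h(y)$ and $v(y)$ to within $\zeta$. By a union bound, a Gaussian vector with covariance $\sigma^2I$ and any mean fails to be $\omega$-clear with probability at most $|W|^2\omega/\sigma$.

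### 2.3 Near-Optimal Evasion

Put $L_0=\log_2\log_2(4C^-/C^+)$. Polyhedral classifiers are *$\epsilon$-IMAC searchable* under a cost if an $\epsilon$-IMAC can be found with a number of queries polynomial in $m$, $D$, $L_0$ and $\log(2+1/\epsilon)$.

Algorithms may be randomized and must succeed with probability $2/3$. Repeating a search and keeping the cheapest negative output reduces the failure probability exponentially. The notation $\widetilde O$ hides powers of $\log(mD(1+1/\epsilon))$, and $\widetilde\Omega$ hides powers of $\log(mD)$. Running times count real arithmetic operations. Equation (1) omits an additive $O(L_0)$, spent on finding the scale of the problem.

## 3 EVASION OF POLYHEDRAL CLASSES

### 3.1 $\epsilon$-IMAC Search for Euclidean Cost

Under Euclidean cost we must find a nearly longest normal. We first do so with exact access to $h$ and $v$, then pass to membership queries, and then prove the lower bound.

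#### 3.1.1 Tempered Search

Brownian motion with drift along the longest normal would eventually reach a point where that normal wins. The adversary does not know this drift. It therefore uses the current winner as the drift, and lets the walk go backward in time to undo poor choices. The unknown drift enters only in the analysis.

The walk is a form of simulated tempering (Marinari and Parisi, 1992; see Ge, Lee and Risteski, 2018, for Gaussian mixtures). Its levels follow the Gaussian process behind stochastic localization (Eldan, 2013). We bound its hitting time by total mass times electrical resistance, in the manner of Chandra et al. (1989).

Let $W\subset\mathbb R^k$ contain $0$ and have at most $M$ elements, and let $c>1$. Set
$$
\theta=1-1/c,\qquad \lambda=\lceil\ln(100M/\theta)\rceil,\qquad \delta=\frac1{36\lambda},\qquad T=300\lambda^2,
$$
$$
t_j=(1+\delta)^j-1,\qquad \Delta_j=t_{j+1}-t_j=\delta(1+t_j).
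$$
The states are the root $o=(0,0)$ and the pairs $(j,y)$ with $1\le j\le T$ and $y\in\mathbb R^k$. Define
$$
U_j(y,y')=\exp\Big(\langle v(y),y'\rangle-\tfrac12t_j-\tfrac12\Delta_j|v(y)|^2\Big),\qquad
V_j(y,y')=\exp\Big(h(y')-\tfrac12t_{j+1}\Big).
$$

**Algorithm 3.1 (TemperedSearch).** Start at $o$ and repeat:

1. If the winner at the current point has norm greater than $1/c$, return that point.
2. Choose *up* or *down* with equal probability. Stay in place if the chosen level does not exist.
3. To go up from $(j,y)$, draw $y'\sim N(y+\Delta_jv(y),\Delta_jI)$. Move to $(j+1,y')$ with probability $\min\{1,V_j/U_j\}$.
4. To go down from $(j+1,y')$, draw $y\sim N\big(\frac{t_j}{t_{j+1}}y',\frac{t_j\Delta_j}{t_{j+1}}I\big)$. Move to $(j,y)$ with probability $\min\{1,U_j/V_j\}$.

**Theorem 3.2.** *If $\max_{w\in W}|w|\ge1$, then with probability at least $1/2$ Algorithm 3.1 returns within $n=\lceil112\,T^2M^{1/c^2}\rceil$ steps.*

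*Proof.* Let $P$ be the transition kernel of steps 2–4. Let $\mathcal S$ be the set of states at which step 1 returns, and let $\tau$ be its hitting time.

*Reversibility.* Let $B_t$ be standard Brownian motion in $\mathbb R^k$, and let $\mu_j$ be the law of $(B_{t_j},B_{t_{j+1}})$. Define a finite measure $\pi$ on states by giving level $j$ the density $e^{h(y)-t_j/2}$ relative to the law of $B_{t_j}$. In particular $\pi(o)=1$.

Under $\pi$, a point at level $j$ and its upward proposal have joint density $U_j$ relative to $\mu_j$. The downward proposal is the Brownian bridge, so a point at level $j+1$ and its proposal have joint density $V_j$. The flux in either direction is therefore $\frac12\min(U_j,V_j)\,d\mu_j$, and $P$ is reversible. For bounded $f$,
$$
\mathcal E(f):=\int f\,(f-Pf)\,d\pi=\frac12\sum_{j<T}\int(\nabla_jf)^2\min(U_j,V_j)\,d\mu_j, \tag{4}
$$
where $\nabla_jf=f(j+1,y')-f(j,y)$.

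*Mass outside $\mathcal S$.* At such states the winner has norm at most $1/c$. By Jensen's inequality, their mass at level $j$ is at most
$$
e^{-t_j/2}\,\mathbb E\Big[\Big(\sum_{w\in W,\ |w|\le1/c}e^{c^2\langle w,B_{t_j}\rangle}\Big)^{1/c^2}\Big]
\le e^{-t_j/2}\big(Me^{c^2t_j/2}\big)^{1/c^2}=M^{1/c^2}.
$$
Hence $Z:=\pi(\mathcal S^c)\le2TM^{1/c^2}$.

*A random path into $\mathcal S$.* By hypothesis, $\operatorname{conv}W$ contains a unit vector $u$. Thus $h(y)\ge\langle u,y\rangle$ for all $y$. Put $Y_j=t_ju+B_{t_j}$. With probability at least $1-MTe^{-4\lambda}\ge3/4$,
$$
\langle w-u,B_{t_j}\rangle\le\sqrt{8\lambda t_j}\,|w-u|\qquad\text{for all }w\in W\text{ and }j\le T. \tag{5}
$$
Suppose (5) holds and $(j,Y_j)\notin\mathcal S$, and write $v=v(Y_j)$. Since $|v|\le|u|$ and $\langle v-u,Y_j\rangle\ge0$,
$$
\tfrac12t_j|v-u|^2\le t_j\langle u-v,u\rangle\le\langle v-u,B_{t_j}\rangle\le\sqrt{8\lambda t_j}\,|v-u|.
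$$
So $t_j|v-u|^2\le32\lambda$. This is impossible for $j=T$, because $|v-u|\ge\theta$ and $t_T\ge e^{4\lambda}-1>32\lambda/\theta^2$. It also gives $\Delta_j|v-u|^2\le\delta(4+32\lambda)\le1$. Thus on (5) the path enters $\mathcal S$, and until it does, $Y_j$ lies in
$$
E_j=\{y:\Delta_j|v(y)-u|^2\le1\}.
$$

*Resistance.* The law of $(Y_j,Y_{j+1})$ has density $F_j=\exp(\langle u,y'\rangle-t_{j+1}/2)$ relative to $\mu_j$, and $F_j\le V_j$. With $v=v(y)$,
$$
\frac{F_j}{U_j}=e^{\langle u-v,y\rangle}\exp\Big(\langle u-v,y'-y\rangle-\tfrac12\Delta_j(1-|v|^2)\Big).
$$
The first factor is at most one. For $y'-y\sim N(\Delta_ju,\Delta_jI)$, the second has mean $\exp(\Delta_j|u-v|^2)$. Therefore
$$
\int_{y\in E_j}\frac{F_j^2}{\min(U_j,V_j)}\,d\mu_j\le1+e.
$$
Let $f\ge0$ be bounded and vanish on $\mathcal S$. Telescoping along the path on the event (5), and then using Cauchy–Schwarz and (4), gives
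$$
\tfrac34f(o)\le\sum_{j<T}\int_{y\in E_j}|\nabla_jf|\,F_j\,d\mu_j\le\sqrt{2(1+e)T\,\mathcal E(f)}.
$$
Hence $f(o)^2\le14T\,\mathcal E(f)$.

*Hitting time.* Take $f(x)=\mathbb E_x\min(\tau,n)$. It vanishes on $\mathcal S$ and satisfies $f-Pf\le1$ elsewhere, so $\mathcal E(f)\le nZ$. It follows that
$$
{\Pr}_o(\tau\ge n)^2\le\frac{f(o)^2}{n^2}\le\frac{28T^2M^{1/c^2}}{n}\le\frac14.\qquad\square
$$

#### 3.1.2 Search with Membership Queries

Evaluating a winner costs a number of queries proportional to the dimension. We therefore run the walk in a random subspace and recover only the final winner in all $D$ coordinates. Finite differences at random points are used in a similar way by Lee, Sidford and Vempala (2018).

**Theorem 3.3.** *For every $\epsilon>0$, a Euclidean $\epsilon$-IMAC of an $m$-polyhedral classifier can be found with*
$$
O(L_0)+\widetilde O\Big(D+m^{1/(1+\epsilon)^2}\min\{D,1+\epsilon^{-2}\}\Big)
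$$
*membership queries, in time polynomial in $m$, $D$, $L_0$ and $\log(2+1/\epsilon)$.*

*Proof.* We may assume $\epsilon\le m$, since this changes the bound by only a constant factor. Put
$$
M=m+1,\qquad \eta=\tfrac1{12}\min\{\ln(1+\epsilon),\,1/\ln M\},\qquad c=(1+\epsilon)e^{-6\eta}.
$$
Then $c\ge e^{6\eta}$. Also $1/c^2\le(1+\epsilon)^{-2}+24\eta$, so $M^{1/c^2}\le e^2M^{1/(1+\epsilon)^2}$. Let $H=mD(1+1/\epsilon)$. In this proof, *polynomial* means $H^{O(1)}$, and *negligible* means at most a sufficiently large fixed power of $1/H$.

*Finding the scale.* Let $\beta=\max_W|w|=1/\mathrm{MAC}$ and draw $g\sim N(0,I_D)$. With probability at least $0.98$,
$$
\beta/100\le\max\{h(g),h(-g)\}\le\beta\sqrt{2\ln(200m)}.
$$
Binary search on the exponent finds the middle quantity to within a factor two, using $O(L_0+\log H)$ queries. After rescaling we may assume $1\le\beta\le\bar\beta$, for a known $\bar\beta=O(\sqrt{\ln m})$.

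*Projecting.* Let $G$ be a $k\times D$ matrix with independent $N(0,1/k)$ entries, where $k=O(\eta^{-2}\ln M)$. By the Johnson–Lindenstrauss lemma (1984) and Markov's inequality, with probability at least $0.98$ the norm of $G$ is polynomial and
$$
e^{-\eta}|w-w'|\le|Gw-Gw'|\le e^{\eta}|w-w'|\qquad(w,w'\in W). \tag{6}
$$
If this $k$ exceeds $D$, use $k=D$ and $G=I$ instead. In either case $k=\widetilde O(\min\{D,1+\epsilon^{-2}\})$. Put $\beta'=\max_W|Gw|$. We can query the projected problem because $\max_W\langle Gw,y\rangle=h(G^\top y)$.

*Simulating the walk.* For $b\in[e^{-\eta},e^{\eta}\bar\beta]$, consider $n$ steps of Algorithm 3.1 on $GW/b$. The quantities $n$ and $t_T$, and the norms of all normals, are polynomial. Given the past, every proposal other than the root is Gaussian with covariance $\sigma^2I$, where $\delta/2\le\sigma^2\le t_T$. So for a suitable inverse-polynomial $\omega$, all these proposals are $\omega$-clear and have polynomial norm, except with negligible probability.

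Run the walk using estimates $\hat h,\hat v$ of accuracy $\zeta$ from (3), and abort if a proposal exceeds the norm bound. Couple this run to the exact one step by step. From a common state, the proposal laws differ by at most $\sqrt{t_T}\,\zeta$ in total variation. The acceptance probabilities differ by at most a polynomial multiple of $\zeta$, since $\min\{1,e^x\}$ is 1-Lipschitz. For a small enough inverse-polynomial $\zeta$, the runs agree except with negligible probability.

Stop when $|\hat v|>1/c-\zeta$. This happens no later than in the exact run. It yields an $\omega$-clear point whose winner has norm at least $1/c-2\zeta\ge e^{-\eta}/c$.

A *test at $b$* consists of $O(\log H)$ independent runs, and succeeds if any of them stops. It uses $\widetilde O(kM^{1/c^2})$ queries. By Theorem 3.2, a test at $b\le\beta'$ fails with negligible probability.

*Binary search.* Put $b_i=e^{(i-1)\eta}$. Then $b_0\le\beta'$, and values above $e^\eta\bar\beta$ can be declared failures without testing. With $O(\log H)$ tests we find $i$ such that $b_i$ succeeds and $b_{i+1}$ fails, so that $b_{i+1}>\beta'$. The successful test returns a point $y$ whose winner is $Gw/b_i$ for some $w\in W$. By (6),
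$$
|w|\ge e^{-2\eta}b_i/c\ge e^{-3\eta}\beta'/c\ge e^{-4\eta}\beta/c.
$$

*Recovering the instance.* The winner of $W$ at $G^\top y$ is $w$, and (6) shows that this point is $\omega e^{-\eta}$-clear. So $O(D\log H)$ queries give $\hat w$ with $|\hat w-w|\le\eta|w|/4$. Return $x=e^\eta\hat w/|\hat w|^2$. Then $\langle w,x\rangle\ge e^\eta(1-\eta/2)>1$, so $x$ is negative. Its cost satisfies
$$
|x|\le e^{2\eta}/|w|\le ce^{6\eta}/\beta=(1+\epsilon)\mathrm{MAC}.
$$
The total failure probability is below $1/3$. $\square$

#### 3.1.3 Lower Bound

The lower bound needs two geometric facts. The first gives a polyhedron that contains the unit ball and does not extend far beyond it.

**Lemma 3.4.** *For all $k,M\ge2$ there are unit vectors $u_1,\dots,u_M\in\mathbb R^k$ with the following property. Every point $y$ of $Q=\{y:\langle u_i,y\rangle\le1\text{ for all }i\}$ with $|y|\ge1$ satisfies*
$$
(1-|y|^{-2})^{k/2}=O(k^2\ln M/M).
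$$

*Proof.* Spherical caps have VC dimension at most $k+1$. By the net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), some $M$ unit vectors meet every open cap whose measure exceeds a constant times $k\ln M/M$.

For $y\in Q$, the cap $\{u:\langle u,y\rangle>1\}$ contains none of these vectors. It projects onto a $(k-1)$-dimensional ball of radius $\sqrt{1-|y|^{-2}}$. The area of the sphere is at most $2k$ times the volume of the unit $(k-1)$-ball. So the cap has measure at least $(1-|y|^{-2})^{k/2}/(2k)$. $\square$

The second fact limits how much a polyhedral event can reveal about the variance of a Gaussian vector. It runs in the opposite direction to the B-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004). Its proof uses a quadratic analogue of a mixed subdivision (Huber and Sturmfels, 1995).

**Lemma 3.5.** *Let $K\subset\mathbb R^D$ have nonempty interior and be defined by at most $N\ge1$ linear inequalities. Put $\ell=\ln(4N)$. For $0<s\le1/(32\ell)$,*
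$$
\ln\frac{\gamma(K)^2}{\gamma((1+s)K)\,\gamma((1-s)K)}\le4200\,s^2\ell^2\ln\frac3{\gamma(K)}.
$$

*Proof.* We may take $K$ closed. Put $\eta=1/(16\ell)$, $\alpha=1-\eta$ and $\Lambda=\ln(3/\gamma(K))$. For $x\in K$, let $\mathcal N(x)$ be the cone generated by the outer normals of the constraints tight at $x$.

*A bijection between dilates.* Given $b>0$ and $z\in(\alpha+b)K$, minimize $|a|^2$ over pairs $(p,a)\in K\times K$ with $\alpha p+ba=z$. The minimizer is unique. By the Karush–Kuhn–Tucker conditions, a feasible pair is optimal exactly when it lies in
$$
\Gamma=\{(p,a)\in K\times K:\ a\in\mathcal N(p)-\mathcal N(a)\}.
$$
This set does not depend on $b$. So for every $b>0$, the map $(p,a)\mapsto\alpha p+ba$ is a bijection from $\Gamma$ onto $(\alpha+b)K$.

Write $z\mapsto(p(z),a(z))$ for its inverse when $b=\eta$. Then, for every $\sigma>-\eta$, the map $z\mapsto z+\sigma a(z)$ is a bijection from $K$ onto $(1+\sigma)K$. Fixing the tight constraints shows that $\Gamma$ is a finite union of polyhedra. Hence $p$ and $a$ are piecewise affine.

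*Its Jacobian.* Let $E$ be the span of the normals tight at $p(z)$. Let $r(z)=\dim E$, and let $\Pi$ be the orthogonal projection onto $E$. Choose a set $S$ of $r(z)$ tight constraints whose normals span $E$. This set determines $\Pi p(z)$.

Since $a\in E-\mathcal N(a)$, the point $a(z)$ has minimum norm among the points $x\in K$ with
$$
\Pi x=(\Pi z-\alpha\Pi p(z))/\eta.
$$
Thus $a(z)=a_S(\Pi z)$ for a function $a_S$ depending only on $S$. We set $a_S=0$ where this affine section misses $K$.

In the interior of a full-dimensional piece, each slack at $p(z)$ is a nonnegative affine function of $z$. It is therefore identically zero or everywhere positive, so $S$ can be taken constant there. The derivative $J$ of $a$ then satisfies $J=J\Pi$ and $\Pi J=\Pi/\eta$. Consequently
$$
\det(I+\sigma J)=\det(I+\sigma\Pi J)=(1+\sigma/\eta)^{r(z)}.
$$

Let $q(z)=\langle z,a(z)\rangle$. When $b=\eta$, the feasible values of $a$ form a convex set that contains $z$ and has $a(z)$ as its point of minimum norm. Hence $|a(z)|^2\le q(z)$. Let $\bar r,\bar q$ be the means of $r,q$ under $\gamma(\cdot\mid K)$. Changing variables and applying Jensen's inequality gives
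$$
\ln\frac{\gamma((1+\sigma)K)}{\gamma(K)}\ge\bar r\ln(1+\sigma/\eta)-\sigma\bar q-\tfrac12\sigma^2\bar q. \tag{7}
$$

*Bounding the means.* Fix a set $S$ of constraints with independent normals, with span $E$ and projection $\Pi$. For $z\in\mathbb R^D$, let $X_S(z)$ be the squared length of the projection of $z$ onto the span of $E$ and $a_S(\Pi z)$. Under $\gamma$, the vector $(I-\Pi)z$ is independent of $\Pi z$. So $X_S$ is stochastically dominated by $\chi^2_{|S|+1}$, and $\int e^{X_S/4}d\gamma\le2^{(|S|+1)/2}$.

For the set $S$ belonging to $z\in K$, we have $|a|^2\le q\le|a|\sqrt{X_S}$, and hence $q\le X_S$. Summing over all possible $S$,
$$
\int_Ke^{q/4-r\ell}\,d\gamma\le\sum_{j\ge0}N^j(4N)^{-j}\,2^{(j+1)/2}\le3.
$$
Jensen's inequality gives $\bar q\le4(\bar r\ell+\Lambda)$. Taking $\sigma=\eta$ in (7) now yields
$$
\Lambda\ge\bar r\ln2-2\eta\bar q\ge\bar r(\ln2-\tfrac12)-\tfrac12\Lambda.
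$$
Therefore $\bar r\le8\Lambda$ and $\bar q\le36\ell\Lambda$.

Finally, add (7) for $\sigma=s$ and $\sigma=-s$. The quantity in the lemma is at most
$$
-\bar r\ln(1-s^2/\eta^2)+s^2\bar q\le s^2(2\bar r/\eta^2+\bar q)\le4200\,s^2\ell^2\Lambda.\qquad\square
$$

**Theorem 3.6.** *Let $m\ge3$, $D\ge4\ln^2m$ and $0<\epsilon\le\ln m$. Every randomized algorithm that finds a Euclidean $\epsilon$-IMAC for all $m$-polyhedral classifiers needs*
$$
\widetilde\Omega\Big(D+m^{1/(1+\epsilon)^2}\min\{D,1+\epsilon^{-2}\}\Big)
$$
*queries in the worst case, even when $C^-/C^+=O(\sqrt D)$.*

*Proof.* Put $c=1+\epsilon$. We use three input distributions, and for each we fix the algorithm's random bits by averaging. Let $N$ be the query budget, with the output counted as a final query. In each distribution, $x^-$ is twice a known unit normal, so it reveals nothing.

*First bound: $N=\widetilde\Omega(D)$.* Take the normals $e_1$ and $cu$, where $u$ is a uniform unit vector, and let $C^+=1/c$. An $\epsilon$-IMAC has $|x|\le1$ and $\langle u,x\rangle>1/c$. There are at most $2^N$ possible outputs, so (2) gives $2^Ne^{-D/(2c^2)}\ge2/3$. Thus $N=\Omega(D/c^2)$.

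A fixed output fails here with probability at least $1/2$. So at least one true query is needed, and counting the output has cost at most a factor two.

*Second bound: $N=\widetilde\Omega(m^{1/c^2})$.* Use only the first $k=\lceil4\ln^2m\rceil$ coordinates. Take $Q$ from Lemma 3.4 with $M=m-1$. For nonzero $y\in Q$ and $t=1/|y|$, we claim that
$$
e^{-kt^2/2}=O(\ln^5m/m). \tag{8}
$$
This is immediate if $kt^2>2\ln m$. Otherwise $t^2\le1/2$ and $kt^4\le1$. Then $(1-t^2)^{k/2}\ge e^{-kt^2/2-1/2}$, and the lemma gives (8).

Add a hidden normal $cu$, with $u$ a uniform unit vector in $\mathbb R^k$, and let $C^+=1/c$. An $\epsilon$-IMAC has norm at most one, so it lies in $Q$ and violates the hidden constraint.

Consider the $N$ points that the algorithm submits when run on $Q$ alone. Unless one of them lies in $Q$ and violates the hidden constraint, the true run is identical and fails. By (2) and (8), each does so with probability at most $e^{-kt^2/(2c^2)}=O(m^{-1/c^2}\ln^5m)$. This proves the second bound.

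*Third bound.* Put $\ell=\ln(4mD)$ and $s=C_1(\epsilon+\sqrt{\ln m/D})$, where $C_1$ is a large constant. Let $c_1>0$ be a small constant. If $s>c_1/\ell$, then $\min\{D,1+\epsilon^{-2}\}$ is polylogarithmic, and the first two bounds prove the theorem. So assume $s\le c_1/\ell$. We may also assume $N\le mD$. We show that $N=\widetilde\Omega(m/s^2)$, which suffices.

Take the known normal $e_1$ and independent hidden normals $\xi_1,\dots,\xi_M$, where $M=m-1$. Under $P_0$ they are standard Gaussian. Under $P_i$, the vector $\xi_i$ is divided by $1-s$. Under $P_i'$, it is divided by $1+s$. Let $C^+=1/(2\sqrt D)$.

Under $P_i$, Gaussian concentration shows that with probability at least $0.99$ we have $|\xi_i|\le2\sqrt D$, and $\xi_i$ is more than $1+\epsilon$ times as long as every other normal. On this event the input is valid, and every $\epsilon$-IMAC violates constraint $i$ alone.

Strengthen the oracle so that it names the first violated constraint, as in Rademacher and Vempala (2008) and Vempala (2026). The probability under $P_i$ that the last answer is $i$, averaged over $i$, is at least $0.66$. Under $P_0$ the same average is at most $1/M\le1/2$. Pinsker's inequality, applied to the laws of the transcript, gives
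$$
\sum_{i=1}^M\mathrm{KL}(P_0\|P_i)\ge M/20. \tag{9}
$$

Up to null sets, the inputs that produce a given transcript form a product $K_1\times\dots\times K_M$. Each factor is defined by at most $mD$ linear inequalities. By Lemma 3.5,
$$
\begin{aligned}
\mathrm{KL}(P_0\|P_i)&\le\mathrm{KL}(P_0\|P_i)+\mathrm{KL}(P_0\|P_i')\\
&=\mathbb E_0\ln\frac{\gamma(K_i)^2}{\gamma((1-s)K_i)\,\gamma((1+s)K_i)}
\le4200\,s^2\ell^2\;\mathbb E_0\ln\frac3{\gamma(K_i)}.
\end{aligned}
$$
The sum $\sum_i\mathbb E_0\ln(1/\gamma(K_i))$ is the entropy of the transcript, which is at most $N\ln(m+1)$. With (9), this gives
$$
M/20\le4200\,s^2\ell^2\big(M\ln3+N\ln(m+1)\big).
$$
For small enough $c_1$, we conclude that $N=\Omega\big(m/(s^2\ell^2\ln m)\big)$. $\square$

Theorems 3.3 and 3.6 establish (1). They also quantify how much cheaper evasion is than reverse engineering. At fixed accuracy the query count is sublinear in $m$ and only additive in $D$, although the classifier has $mD$ parameters. Once $\epsilon\le D^{-1/2}$, about $mD$ queries are necessary.

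### 3.2 $\epsilon$-IMAC Search for Other Costs

Let $A$ be a *symmetric norm*, meaning one invariant under permutations and sign changes of the coordinates. Define
$$
a_1=A(e_1),\qquad a_2=\max_{|x|=1}A(x),\qquad
\kappa(A)=\max\{A^*(w):\ \|w\|_\infty\le a_1,\ |w|\le a_2\}.
$$
The number $\kappa(A)$ measures how well the $\ell_1$ and $\ell_2$ norms together approximate $A$. It determines the achievable ratio.

**Theorem 3.7.** *Let $A$ be a symmetric norm, and write $\kappa=\kappa(A)$.*

1. *For every $m$-polyhedral classifier, a negative instance of cost at most $(1+\epsilon)\kappa\,\mathrm{MAC}$ can be found with a number of queries polynomial in $m$, $D$, $L_0$ and $\log(2+1/\epsilon)$.*
2. *Let $m=D^2+3D+1$, $C^+=1/D$ and $C^-=2$. No algorithm making $N$ queries can guarantee, with probability $2/3$, a negative instance of cost at most $\kappa\,\mathrm{MAC}/(\ln(N+1)+3)$.*

*Proof.* For part 1, run the $\ell_1$ multi-line search of Nelson et al. (2010). It finds an $\ell_1$ $\epsilon$-IMAC for any convex positive class with polynomially many queries. Also run the search of Theorem 3.3, and return the cheaper negative output. Initial bounds for both searches are available because $A/a_1$, $\ell_1$ and $\ell_2$ agree to within a factor $D$.

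Let $w$ be a normal that maximizes $A^*$. Since $A(x)\le a_1\|x\|_1$ and $A(x)\le a_2|x|$, the output costs at most
$$
(1+\epsilon)\min\Big\{\frac{a_1}{\|w\|_\infty},\frac{a_2}{|w|}\Big\}\le\frac{(1+\epsilon)\kappa}{A^*(w)}=(1+\epsilon)\kappa\,\mathrm{MAC}.
$$

For part 2, put $t=\ln(N+1)+3$. Every negative instance costs more than the MAC, so we may assume $\kappa>t$.

By duality there is a vector $u$ with $A^*(u)=1$ and $|u|=a_2$. The average of $u'u'^\top$ over all signed permutations $u'$ of $u$ is $(a_2^2/D)I$. By Carathéodory's theorem, this matrix is a convex combination of at most $D(D+1)/2$ of the matrices $u'u'^\top$.

Take the corresponding vectors $\pm u'$, together with all $\pm a_1e_d$, as known normals. Each has dual norm one. So the polyhedron $Q$ that they define contains every point of cost at most one. Moreover, every $x\in Q$ satisfies
$$
a_1\|x\|_\infty\le1,\qquad a_2^2|x|^2\le D.
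$$

Let $w$ be a uniformly random signed permutation of a vector attaining $\kappa$, and add the hidden normal $w/t$. Then $\mathrm{MAC}=t/\kappa$, which is at least $1/D$ because $\kappa\le D$. Take $x^-=2e_1/a_1$.

The coordinates of a randomly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of their means. For fixed $x\in Q$ we have $|x_dw_d|\le1$, and therefore
$$
\mathbb Ee^{\langle w,x\rangle}=\mathbb E\prod_d\cosh(x_d|w_d|)\le\prod_d\mathbb E\cosh(x_d|w_d|)\le\prod_d\Big(1+\frac{x_d^2a_2^2}{D}\Big)\le e.
$$
So $x$ violates the hidden constraint with probability at most $e^{1-t}$.

Compare the true run with the run on $Q$ alone. Except with probability $(N+1)e^{1-t}=e^{-2}$, the runs agree and the output is either positive or outside $Q$. A point outside $Q$ costs more than $1=\kappa\,\mathrm{MAC}/t$. $\square$

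**Corollary 3.8.** *For $1\le p\le\infty$, let*
$$
g(p)=\begin{cases}(1-1/p)(2/p-1),&1\le p\le2,\\[2pt] 1/2-1/p,&2\le p\le\infty.\end{cases}
$$
*For polyhedra with polynomially many facets, the best $\ell_p$ approximation ratio achievable with polynomially many queries is $D^{g(p)}$, up to a factor $O(\log D)$. Polyhedral classifiers are $\epsilon$-IMAC searchable under $\ell_p$ cost if and only if $p\in\{1,2\}$. For every other $p$, any constant ratio needs $\exp(\Omega(D^{g(p)}))$ queries.*

*Proof.* Let $1/p+1/q=1$. If $p\ge2$, then $a_1=a_2=1$ and $\kappa=D^{1/q-1/2}$. If $p=1$, then $\kappa=1$.

If $1<p\le2$, then $a_1=1$ and $a_2^2=D^{2/p-1}$. Every $w$ in the definition of $\kappa$ has $\|w\|_q^q\le|w|^2\le a_2^2$. A zero-one vector with $\lfloor a_2^2\rfloor$ ones attains at least half of this bound.

Thus $\kappa=\Theta(D^{g(p)})$ in all cases, and $\kappa=1$ for $p\in\{1,2\}$. Now apply Theorem 3.7. $\square$

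### 3.3 Search when Neither Class is Convex

We return to Euclidean cost, and assume only that each class is a union of at most $m$ convex sets. This includes decision trees with $m$ leaves and arbitrary linear splits, and one-nearest-neighbor rules with $m$ stored examples.

The MAC is now out of reach, because it may be attained in an arbitrarily small hidden cell. We compete instead with evasions that have some room around them. For $0<\rho<1$, call a negative instance $z$ *$\rho$-stable* if the open ball of radius $\rho|z|$ about $z$ is negative.

Gaussian samples at the right scale are negative reasonably often, but their norm grows like $\sqrt D$. Averaging reduces the norm, and it preserves the label within one convex piece. The pigeonhole principle lets us average without identifying the pieces. Let $b$ be the least power of two with $b\ge\max\{D,100\}$.

**Algorithm 3.9 (MergeSearch at scale $s$).** Keep a pool of negative points at each level $0,\dots,\log_2b-1$. Draw independent samples from $N(0,s^2I)$, and insert each negative one at level $0$. To insert $x$ at level $j$:

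1. If $j=\log_2b$, return $x$.
2. Query $(x+x')/2$ for each $x'$ in pool $j$.
3. If some midpoint is negative, remove that $x'$ and insert the midpoint at level $j+1$. Otherwise add $x$ to pool $j$.

**Theorem 3.10.** *Suppose each class is a union of at most $m$ convex sets. With $D\,m^{O(1/\rho^2)}\log(C^-/C^+)$ queries, one can find a negative instance costing no more than the cheapest $\rho$-stable instance.*

*Conversely, for fixed $\rho\le1/3$, large $m$ and $D\ge\rho^{-2}\ln m$, this task needs $m^{\Omega(1/\rho^2)}$ queries.*

*Proof.* Any two points in one pool have a positive midpoint, so they share no negative piece. Each pool therefore has at most $m$ points. A point at level $j$ is the mean of $2^j$ distinct samples, so the pools together account for fewer than $mb$ samples. Hence the algorithm returns after at most $mb$ negative samples, having made $O(m^2b)$ midpoint queries.

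Put $\ell=3+\sqrt{2\ln(9m)}$. Run the algorithm at each scale $s=2^j\rho C^+/(2\ell)$ with $0\le j\le\log_2(C^-/C^+)$. Allow $3mb\exp((4\ell/\rho+2)^2/2)$ samples per scale. Return the cheapest of the outputs and $x^-$. This respects the stated query bound.

Let $z$ be a cheapest $\rho$-stable instance. If there is none, or if $|z|\ge C^-$, then $x^-$ suffices. Otherwise one of the scales satisfies
$$
\rho|z|/(4\ell)\le s\le\rho|z|/(2\ell).
$$
Put $z'=(1-\rho/2)z$ and $a=|z'|/s\le4\ell/\rho$.

The open ball of radius $\rho|z|/2\ge s\ell$ about $z'$ is negative. So each positive piece lies in a halfspace at distance at least $s\ell$ from $z'$. Thus $N(z',s^2I)$ gives $\mathcal X^-$ mass at least $1-me^{-\ell^2/2}\ge1/2$. By the Neyman–Pearson lemma, $N(0,s^2I)$ gives it mass at least
$$
\Pr(N(0,1)\ge a)\ge q:=e^{-(a+2)^2/2}.
$$
Let $n=\lceil2mb/q\rceil\le3mb/q$. Except with probability $e^{-mb/4}$, the first $n$ samples contain $mb$ negative ones. The output is then the mean of $b$ of these $n$ samples.

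For a fixed set of $b$ samples, the norm of the mean exceeds $s(1+\sqrt{2\ln(3n/b)})$ with probability at most $(3n/b)^{-b}$. There are at most $(en/b)^b$ such sets. So, except with a further probability $(e/3)^b<0.01$, the output costs at most
$$
s\big(1+\sqrt{2\ln(9m/q)}\big)\le s(a+\ell)=|z'|+s\ell\le|z|.
$$

For the converse, let $k=\lfloor\ln m/(8\rho^2)\rfloor$, and take $Q\subset\mathbb R^k$ from Lemma 3.4 with $M=m$. For large $m$, every $y\in Q$ with $|y|\ge\sqrt2$ satisfies
$$
e^{-k/|y|^2}\le(1-|y|^{-2})^{k/2}\le m^{-1/2}.
$$
Hence $\rho Q$ lies in the ball of radius $1/2$. Choose a uniform unit vector $z\in\mathbb R^k$ and set
$$
\mathcal X^-=\big((z+\rho Q)\times\mathbb R^{D-k}\big)\cup\{x:x_1>2\},
$$
with $x^-=3e_1$ and $C^+=1/2$. Both classes are unions of at most $m$ convex sets, and $(z,0)$ is $\rho$-stable with cost one.

To succeed, the algorithm must hit the first negative piece. A fixed point lies in that piece only if its first $k$ coordinates make an angle of at most $\pi/6$ with $z$. By (2), this has probability at most $e^{-3k/8}$. Comparing with the run in which the piece is absent shows that $\Omega(e^{3k/8})=m^{\Omega(1/\rho^2)}$ queries are needed. $\square$

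## 4 CONCLUSIONS & FUTURE WORK

The exponential hardness of Euclidean evasion for convex positive classes does not protect a classifier with polynomially many facets. For such classifiers, Equation (1) gives the query complexity jointly in the dimension, the number of facets and the accuracy. Among $\ell_p$ norms, only $\ell_1$ and $\ell_2$ allow efficient near-optimal evasion. Giving up convexity does not by itself protect a classifier either, since trees and nearest-neighbor rules can be evaded at the cost of their cheapest stable evasion.

Several questions remain. The logarithmic factors in (1), including the dependence on $\log(1/\epsilon)$, are not determined. The lower bound does not cover $m>e^{\sqrt D/2}$. Theorem 3.7 relies on symmetry, and we have no comparable formula for an arbitrary norm. Finally, our algorithms assume a fixed classifier that answers exactly at arbitrary real points. It would be useful to know how much of (1) survives when the defender randomizes its boundary or retrains during the attack.
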